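\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Static Stabilization of a $\mathbf{2\times2}$ Hyperbolic System using Measurements on Part of the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backstepping controller for a $2\times2$ hyperbolic system actuated at one end reads the state on the whole interval. We ask which part of the interval a static, linear, time-invariant feedback has to read. We show that any layer adjacent to the actuator, however thin, is enough to obtain any prescribed exponential decay rate, with no observer. This holds in $L^2$ for linear systems. It holds locally in $H^2$ for quasilinear systems with $\mathcal C^3$ coefficients, after an open-loop correction for the compatibility conditions. Conversely, if an interval of length $d$ adjacent to the actuator is not measured, there are coupling coefficients for which no gain stabilizes the linear system, even if everything else is measured. For unit speeds, a nonzero reflection coefficient and constant couplings with $c_1c_2d^2\le\pi^2/4$, we find the exact threshold: the linear system can be stabilized if and only if the plant of length $d/2$ can be stabilized by collocated proportional feedback.
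\end{abstract}

\section{Introduction}
This paper studies the placement of sensors for the boundary stabilization of a $2\times2$ system of first-order hyperbolic PDEs with one actuator. Such systems describe open channels, pipelines and road traffic, where the state is rarely measured along the whole length.

Two extreme cases are well understood. If the full state is measured, the backstepping feedback of Coron, Vazquez, Krstic and Bastin~\cite{CVKB} brings the linear system to rest in finite time, and it stabilizes the quasilinear system locally in $H^2$ at any rate; see~\cite{HVDK} for $n\times n$ systems. If only boundary values are measured, static feedback has limits. Diagonal Lyapunov functions may fail to exist~\cite{BC11}, and Bastin and Coron~\cite[\S5.6]{BC16} found a plant that no collocated proportional feedback stabilizes. Related limits for networks are given in~\cite{GG}. Huang, Wang and Zhou~\cite{HWZ} computed the critical length for collocated proportional feedback when the coefficients are constant.

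The usual remedy is a dynamic controller, such as the PDE observer of~\cite{VKC}; a recent dynamic design for underactuated systems is~\cite{BAB}. Feedback from some of the boundary values of a system of conservation laws is studied in~\cite{BFH}. We know of no work that determines what a static feedback can achieve between the two extremes.

We obtain three results for static, linear, time-invariant feedback. First, every decay rate can be obtained by measuring an arbitrarily thin layer at the actuator (Theorems~\ref{th-layer} and~\ref{th-nonlinear}). The rapid stabilization results of~\cite{CVKB} therefore need neither the full state nor an observer; in the quasilinear case we assume $\mathcal C^3$ coefficients. Second, a finite union of intervals serves for all coupling coefficients of the linear system only if it contains such a layer (Corollary~\ref{cor-sets}). Third, for unit speeds, constant couplings $c_1,c_2$ and a nonzero reflection coefficient, we compute how long the unmeasured zone next to the actuator may be (Theorem~\ref{th-half}). Its length $d$ must be less than twice the critical length for collocated feedback, and this is sufficient when $c_1c_2d^2\le\pi^2/4$. For stronger coupling there is a second threshold, which we locate at $c_1c_2d^2=\pi^2(1+O(d))$. For the same plants we settle completely the case where only the two ends are measured.

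The backstepping transformation reduces the closed loop to a scalar integral difference equation, as in~\cite{AD,BABM}. For the positive result we construct a rational compensator by the classical approximation of a B\'ezout identity~\cite{CZ}, and we let the waves crossing the layer play the role of its memory. This is related to the replacement of derivatives by small delays in ODE control~\cite{NM,KNMM}. For the negative results we use continuous versions of the Schur--Cohn and Hermite--Biehler conditions, which are classical in spirit~\cite{Krein,Levin}. The new point is that a part of these conditions cannot be changed by a gain that vanishes near the actuator. An explicit family of gains then reaches the resulting bound.

Section~\ref{sec-prob} states the problem. Section~\ref{sec-linear} constructs the thin-layer feedback for linear systems, and Section~\ref{sec-nonlinear} applies it to quasilinear ones. Section~\ref{sec-blind} treats feedback laws that do not see a neighborhood of the actuator; its main theorem is proved in Section~\ref{sec-proof}. Section~\ref{sec-concl} contains concluding remarks, and the appendix gives the nonlinear estimates.

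\section{Problem Statement}\label{sec-prob}
As in~\cite{CVKB}, let $z_t+\Lambda(z,x)z_x+f(z,x)=0$ for $x\in[0,1]$, with $z\in\R^2$. Here $f(0,x)=0$ and $\Lambda(0,x)=\mathrm{diag}(\Lambda_1(x),\Lambda_2(x))$ with $\Lambda_1>0>\Lambda_2$. We impose $z_1(0,t)=G_0(z_2(0,t))$, where $G_0(0)=0$, and we control $z_2(1,t)$. We assume that $\Lambda$, $f$ and $G_0$ are of class $\mathcal C^3$.

Multiply $z_i$ by $\exp\int_0^x\partial_{z_i}f_i(0,\xi)/\Lambda_i(\xi)\,d\xi$. This pointwise change of unknown does not affect where one measures. The new state $w=[u\ v]^T$ satisfies
\begin{gather}
w_t=\big(\Sigma(x)+\Sigma_{NL}(w,x)\big)w_x+C(x)w+f_{NL}(w,x),\label{eq-nl}\\
u(0,t)=G_0(v(0,t)),\qquad v(1,t)=U(t),\label{eq-nlbc}
\end{gather}
where $\Sigma_{NL}(0,x)=0$, $f_{NL}=O(|w|^2)$, and
\[
\Sigma=\begin{pmatrix}-\epsilon_1&0\\0&\epsilon_2\end{pmatrix},\qquad
C=\begin{pmatrix}0&c_1\\c_2&0\end{pmatrix}.
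\]
With $q=G_0'(0)$, the linearization is
\begin{equation}\label{eq-lin}
w_t=\Sigma(x)w_x+C(x)w,\qquad u(0,t)=qv(0,t),\qquad v(1,t)=U(t).
\end{equation}
For (\ref{eq-lin}) we only assume that $\epsilon_1,\epsilon_2\in\mathcal C^1([0,1])$ are positive, $c_1,c_2\in\mathcal C([0,1])$, and $q\in\R$.

A \emph{static feedback} is a law
\begin{equation}\label{eq-fb}
U(t)=\rho\,u(1,t)+\int_{[0,1)}w(x,t)^T\,dk(x),
\end{equation}
where $\rho\in\R$ and the gain $k$ is a finite $\R^2$-valued measure. This allows both distributed and point sensors. We identify an integrable function with the measure of which it is the density. Solutions of (\ref{eq-lin}) are taken in
\[
\mathcal C\big([0,\infty);L^2(0,1)\big)\cap\mathcal C\big([0,1];L^2_{\rm loc}([0,\infty))\big),
\]
so that (\ref{eq-fb}) makes sense in $L^2_{\rm loc}$.

The linear closed loop has \emph{decay rate} $\lambda$ if $\|w(\cdot,t)\|_{L^2}\lesssim\e^{-\lambda t}\|w_0\|_{L^2}$, where $w_0=w(\cdot,0)$ and the implied constant is independent of $t$ and $w_0$. The feedback \emph{stabilizes} if this holds for some $\lambda>0$. Our task is to find where the support of a stabilizing gain can lie.

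\section{Stabilization of linear systems from a thin layer}\label{sec-linear}

\subsection{Backstepping transformation and characteristic function}\label{sec-char}
We use the following result of~\cite[\S\S3.2, 3.3, 3.5]{CVKB}. There are continuous matrix kernels $K$ and $L$ such that the mutually inverse maps
\begin{equation}\label{eq-tr}
\gamma(x)=w(x)-\int_0^xK(x,\xi)w(\xi)\,d\xi,\qquad
w(x)=\gamma(x)+\int_0^xL(x,\xi)\gamma(\xi)\,d\xi
\end{equation}
make the first two equations of (\ref{eq-lin}) equivalent to
\begin{equation}\label{eq-target}
\alpha_t=-\epsilon_1\alpha_x+g(x)\beta(0,t),\qquad\beta_t=\epsilon_2\beta_x,\qquad\alpha(0,t)=q\beta(0,t).
\end{equation}
Here $\gamma=[\alpha\ \beta]^T$, the function $g$ is continuous, and $g=0$ if $q\ne0$. Define
\begin{gather*}
\phi_i(x)=\int_0^x\frac{d\xi}{\epsilon_i(\xi)},\qquad t_F=\phi_1(1)+\phi_2(1),\\
\theta_1(x)=\phi_2(1)+\phi_1(x),\qquad\theta_2(x)=\phi_2(1)-\phi_2(x).
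\end{gather*}
Let $y(t)=\beta(1,t)$, extended by zero for $t<0$. Solving (\ref{eq-target}) along characteristics and applying (\ref{eq-tr}), we obtain
\begin{equation}\label{eq-rep}
w(x,t)=w^0(x,t)+\begin{bmatrix}q\,y(t-\theta_1(x))\\y(t-\theta_2(x))\end{bmatrix}
+\int_{\theta_2(x)}^{\theta_1(x)}M(x,\theta)\,y(t-\theta)\,d\theta.
\end{equation}
The term $w^0$ is the solution with $y=0$. It depends linearly and continuously on $w_0$ and vanishes for $t\ge t_F$. The kernel $M$ is real and bounded. After extension by zero, $x\mapsto M(x,\cdot)$ is continuous with values in $L^1(0,t_F)$.

Taking instead $y=\e^{st}$ for all real $t$ gives the solution $\e^{st}\psi(x,s)$, where
\begin{equation}\label{eq-psi}
\psi(x,s)=\begin{bmatrix}q\,\e^{-s\theta_1(x)}\\\e^{-s\theta_2(x)}\end{bmatrix}
+\int_{\theta_2(x)}^{\theta_1(x)}M(x,\theta)\,\e^{-s\theta}\,d\theta.
\end{equation}
Thus $\psi$ is determined by
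\begin{equation}\label{eq-ode}
\psi_x=\Sigma^{-1}(sI-C)\psi,\qquad\psi(0,s)=\e^{-s\phi_2(1)}[q\ \ 1]^T.
\end{equation}
The set $\{M(x,\cdot)\}$ is compact in $L^1$. By the Riemann--Lebesgue lemma, the integral in (\ref{eq-psi}) therefore tends to zero, uniformly in $x$, as $|s|\to\infty$ in any right half-plane.

The \emph{characteristic function} of the closed loop is
\begin{equation}\label{eq-E}
E(s)=\psi_2(1,s)-\rho\,\psi_1(1,s)-\int_{[0,1)}\psi(x,s)^T\,dk(x).
\end{equation}
By (\ref{eq-psi}), it is the Laplace transform $\hat\mu$ of a real measure $\mu$ on $[0,t_F]$ with
\begin{equation}\label{eq-atoms}
\mu(\{0\})=1,\qquad\mu(\{t_F\})=-\rho q.
\end{equation}
In particular, $E(s)\to1$ uniformly as $\Re s\to\infty$.

Substituting (\ref{eq-rep}) into the boundary condition at $x=1$ gives $\mu*y=y_0$. Here $y_0$ is supported in $[0,t_F]$ and $\|y_0\|_{L^2}\lesssim\|w_0\|_{L^2}$. Since $\mu-\delta_0$ has no atom at $0$, a Neumann series in an exponentially weighted space gives a unique solution $y\in L^2_{\rm loc}$. Hence the closed loop is well posed.

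We call the transform of a real measure with compact support in $[0,\infty)$ \emph{stable} if it is bounded away from zero on $\Re s\ge0$.

\begin{lemma}\label{lem-stab}
If $E$ has no zero in $\Re s>-\lambda_1$, the closed loop has every decay rate $\lambda<\lambda_1$. The feedback stabilizes if and only if $E$ is stable.
\end{lemma}

\begin{proof}
Let $\lambda<\lambda_1$, and suppose that $E(s_j)\to0$ with $\Re s_j\ge-\lambda$. The real parts of the $s_j$ are bounded. A subsequence of $E(\cdot+i\operatorname{Im}s_j)$ converges locally uniformly to an entire function that has a zero in $\Re s\ge-\lambda$ and tends to $1$ as $\Re s\to\infty$. This contradicts Hurwitz's theorem. So $1/E$ is bounded on $\Re s\ge-\lambda$. The Paley--Wiener theorem, applied to $\hat y=\hat y_0/E$, gives $\|\e^{\lambda t}y\|_{L^2}\lesssim\|w_0\|_{L^2}$, and (\ref{eq-rep}) gives the decay rate $\lambda$.

A stable $E$ has no zero in a slightly larger half-plane, because $E'$ is bounded on $\Re s\ge-1$. Conversely, a zero $s$ of $E$ produces the closed-loop solution $\e^{st}\psi(x,s)$. A positive decay rate $\lambda_1$ therefore excludes zeros in $\Re s>-\lambda_1$, and $E$ is stable by the first part of the proof.
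\end{proof}

\subsection{A rational compensator}
Fix $\lambda>0$, and set
\[
\mathbb H=\{\Re s\ge-\lambda-1\},\qquad N(s)=\psi_1(1,s),\qquad D(s)=\psi_2(1,s).
\]
The functions $N$ and $D$ are bounded on $\mathbb H$, and $D\to1$ at infinity in $\mathbb H$. They have no common zero, since $\psi(\cdot,s)$ is a nontrivial solution of a linear ODE.

\begin{lemma}\label{lem-PQ}
There are $n\ge1$, $c_0>0$ and real polynomials $P,Q$, with $P$ monic of degree $n$ and $\deg Q<n$, such that
\begin{equation}\label{eq-PQ}
|P(s)D(s)+Q(s)N(s)|\ge c_0(1+|s|)^n,\qquad s\in\mathbb H.
\end{equation}
\end{lemma}

\begin{proof}
The variable $\zeta=1/(s+\lambda+2)$ maps $\mathbb H\cup\{\infty\}$ onto a closed disc, and sends $\infty$ to $0$. The function $D$ has finitely many zeros in $\mathbb H$. By Hermite interpolation, there is a real polynomial $R_1(\zeta)$ with $R_1(0)=0$ such that $1-R_1N$ vanishes at each of these zeros with at least the same multiplicity.

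As a function of $\zeta$, the quotient $R=(1-R_1N)/D$ is continuous on the closed disc and holomorphic inside. It is real on the real axis and equals $1$ at $\zeta=0$. Approximate it uniformly by a real polynomial $R_2$ with $R_2(0)=1$, so closely that $|R_2D+R_1N-1|\le1/2$ on $\mathbb H$. Choose $n\ge\max\{1,\deg R_1,\deg R_2\}$, and take $P=\zeta^{-n}R_2$ and $Q=\zeta^{-n}R_1$.
\end{proof}

\subsection{Control law and first main result}
Lemma~\ref{lem-PQ} describes the dynamic controller $P(d/dt)U+Q(d/dt)u(1,\cdot)=0$. We now imitate it by a static feedback. The imitation is accurate only at low frequencies, so we also need a filter that creates no unstable zeros at high frequencies. We use
\begin{equation}\label{eq-A0}
A_0(\sigma)=\Big(1-\int_0^1\e^{-\sigma\theta}\,d\theta\Big)^n=1-\int_0^np_*(\theta)\,\e^{-\sigma\theta}\,d\theta,
\end{equation}
where the second equality defines a bounded real function $p_*$. We have $A_0(\sigma)=2^{-n}\sigma^n+O(\sigma^{n+1})$ at the origin. There is no other zero in $\Re\sigma\ge0$, because the first integral has modulus less than $1$ there. Also, $A_0\to1$ at infinity in any right half-plane.

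\begin{theorem}\label{th-layer}
Consider system (\ref{eq-lin}). For every $\ell\in(0,1]$ and every $\lambda>0$, there is $k\in\mathcal C_c^\infty((1-\ell,1);\R^2)$ such that the feedback
\[
U(t)=\int_{1-\ell}^1k(x)^Tw(x,t)\,dx
\]
gives the closed loop the decay rate $\lambda$.
\end{theorem}

\begin{proof}
For small $h>0$, define $x_h(\theta)$ for $0\le\theta\le n$ by $\theta_2(x_h(\theta))=h\theta$. These points lie in $(1-\ell,1]$. We look for a feedback
\begin{equation}\label{eq-ph}
U(t)=\int_0^np_h(\theta)^Tw(x_h(\theta),t)\,d\theta,\qquad p_h=[0\ \ p_*]^T+\tilde p_h,
\end{equation}
where $\tilde p_h$ is a pair of real polynomials of degree at most $n$.

\emph{Choice of the gain.} By (\ref{eq-ode}), $\psi(x_h(\theta),s)=\Psi_h(\theta,hs)\psi(1,s)$, where
\[
\partial_\theta\Psi_h(\theta,\sigma)=-\epsilon_2\Sigma^{-1}(\sigma I-hC)\Psi_h(\theta,\sigma),\qquad\Psi_h(0,\sigma)=I,
\]
and the coefficients are evaluated at $x_h(\theta)$. Let $\nu=\epsilon_2(1)/\epsilon_1(1)$. As $h\to0$,
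\begin{equation}\label{eq-Psi0}
\Psi_h(\theta,\sigma)\to\mathrm{diag}\big(\e^{\nu\sigma\theta},\e^{-\sigma\theta}\big),
\end{equation}
uniformly for $\theta\in[0,n]$ and bounded complex $\sigma$. The characteristic function of (\ref{eq-ph}) is $E(s)=A_h(hs)D(s)+B_h(hs)N(s)$, where
\[
[B_h(\sigma)\ \ A_h(\sigma)]=[0\ \ 1]-\int_0^np_h(\theta)^T\Psi_h(\theta,\sigma)\,d\theta.
\]
We require the Taylor polynomials of degree $n$ of $A_h$ and $B_h$ at $\sigma=0$ to be, respectively,
\begin{equation}\label{eq-taylor}
2^{-n}h^nP(\sigma/h)\qquad\text{and}\qquad2^{-n}h^nQ(\sigma/h).
\end{equation}
This is a real square linear system for the $2n+2$ coefficients of $\tilde p_h$.

By (\ref{eq-Psi0}), the matrix of this system converges as $h\to0$. The limit maps $\tilde p_h$ to nonzero multiples of the moments of orders $0,\dots,n$ of its two components. It is invertible, since a polynomial of degree at most $n$ with these moments equal to zero is orthogonal to itself. The right-hand side of the system tends to zero, because the polynomials (\ref{eq-taylor}) tend to $2^{-n}\sigma^n$ and $0$, which are the Taylor polynomials of $A_0$ and $0$. Hence $\tilde p_h$ exists for small $h$, and $\tilde p_h\to0$.

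\emph{Low frequencies.} The functions $A_h$ and $B_h$ are bounded on $|\sigma|\le1$, uniformly in $h$. By Cauchy's estimates, there is $c'$ independent of $h$ such that
\[
\big|E(s)-2^{-n}h^n(PD+QN)(s)\big|\le c'|hs|^{n+1},\qquad s\in\mathbb H,\quad|hs|\le\tfrac12.
\]
Fix $\delta\in(0,\frac12]$ with $c'\delta\le2^{-n-1}c_0$. By (\ref{eq-PQ}), $|E(s)|\ge2^{-n-1}c_0h^n$ whenever $s\in\mathbb H$ and $|hs|\le\delta$.

\emph{High frequencies.} If $s\in\mathbb H$ and $|hs|\ge\delta$, then $|s|\ge\delta/h\to\infty$. Insert (\ref{eq-psi}) into (\ref{eq-E}). Since $\tilde p_h\to0$ and $\psi$ is bounded on $[0,1]\times\mathbb H$, we get
\[
E(s)=1-\int_0^np_*(\theta)\,\e^{-hs\theta}\,d\theta+o(1)=A_0(hs)+o(1),
\]
uniformly in these $s$ as $h\to0$. By the properties listed after (\ref{eq-A0}), $A_0$ is bounded away from zero on $\{|\sigma|\ge\delta,\ \Re\sigma\ge-h(\lambda+1)\}$, uniformly for small $h$.

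We conclude that $\inf_{\mathbb H}|E|>0$ for small $h$. Fix such an $h$. A change of variable writes (\ref{eq-ph}) with a gain in $L^1(1-\ell,1)$. As $\psi$ is bounded on $[0,1]\times\mathbb H$, the infimum stays positive when this gain is replaced by a sufficiently close element of $\mathcal C_c^\infty(1-\ell,1)$. Lemma~\ref{lem-stab} completes the proof.
\end{proof}

\begin{remark}\em
In general the gain has to depend on $\lambda$. If one feedback has every decay rate, then $E$ is a zero-free entire function of exponential type that tends to $1$, so $E\equiv1$. For $q\ne0$, $\rho=0$ and $k\in L^1$, the map $k\mapsto E$ is injective by (\ref{eq-tr}). In this class the backstepping gain of~\cite{CVKB} is thus the only gain with every decay rate.
\end{remark}

\section{Application of the thin-layer controller to the nonlinear system}\label{sec-nonlinear}
Solutions in $H^2$ require compatibility conditions. Let $w_0=[u_0\ v_0]^T$, and let $w_1=[u_1\ v_1]^T$ be the right-hand side of (\ref{eq-nl}) evaluated at $w_0$. At $x=0$ the conditions are
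\begin{equation}\label{eq-cc}
u_0(0)=G_0(v_0(0)),\qquad u_1(0)=G_0'(v_0(0))\,v_1(0).
\end{equation}
At $x=1$ we use the device of~\cite[\S4]{CVKB} and set
\begin{equation}\label{eq-nlfb}
U(t)=\int_0^1k(x)^Tw(x,t)\,dx+a\,\e^{-2\lambda t}+b\,\e^{-3\lambda t},
\end{equation}
where the constants $a,b$ solve
\begin{equation}\label{eq-ab}
a+b=v_0(1)-\int_0^1k^Tw_0\,dx,\qquad-2\lambda a-3\lambda b=v_1(1)-\int_0^1k^Tw_1\,dx.
\end{equation}
The added terms are open loop. They use $w_0$ only near $x=1$ and on the support of $k$, and they vanish for data compatible with the static law.

\begin{theorem}\label{th-nonlinear}
Let $\Lambda,f,G_0$ be as in Section~\ref{sec-prob}, and let $\lambda>0$. Suppose that $k\in\mathcal C_c^\infty((0,1);\R^2)$, with $\rho=0$, gives the linearization (\ref{eq-lin}) a decay rate greater than $\lambda$. Then there are $\delta,c>0$ with the following property. If $\|w_0\|_{H^2}\le\delta$ and (\ref{eq-cc}) holds, then (\ref{eq-nl}), (\ref{eq-nlbc}), (\ref{eq-nlfb}), (\ref{eq-ab}) has a unique solution in $\mathcal C([0,\infty);H^2)$, and
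\[
\|w(\cdot,t)\|_{H^2}\le c\,\e^{-\lambda t}\|w_0\|_{H^2}.
\]
By Theorem~\ref{th-layer}, such a gain exists with support in any prescribed layer $(1-\ell,1)$.
\end{theorem}

The proof is given in Appendix~\ref{app}.

\section{Feedback laws with a blind zone}\label{sec-blind}
We return to the linear system. For $0<d\le1$, we call the feedback (\ref{eq-fb}) \emph{$d$-blind} if $k$ is concentrated on $[0,1-d]$. The boundary value $u(1,t)$ may still be used through $\rho$. Taking $\rho=0$ describes the case where it is unavailable.

\subsection{Conditions that no gain can change}
Let $E_\rho=\psi_2(1,\cdot)-\rho\psi_1(1,\cdot)$ be the characteristic function for $k=0$. Let $\tau_i=\phi_i(1)-\phi_i(1-d)$ be the two travel times across the blind zone, and let $\tau=\min\{\tau_1,\tau_2\}$.

\begin{lemma}\label{lem-blind}
A $d$-blind feedback has $E=E_\rho-\hat m$, where $m$ is a real measure on $[\tau_2,t_F-\tau_1]$. If $q\ne0$, every such measure $m$ is obtained, and $k$ can be taken in $L^1$ when $m\in L^1$.
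\end{lemma}

\begin{proof}
The interval is $[\theta_2(1-d),\theta_1(1-d)]$, so the first claim follows from (\ref{eq-psi}). If $q\ne0$, then $g=0$, and (\ref{eq-tr}) gives
\[
\begin{bmatrix}q\,\e^{-s\theta_1(x)}\\\e^{-s\theta_2(x)}\end{bmatrix}=\psi(x,s)-\int_0^xK(x,\xi)\psi(\xi,s)\,d\xi.
\]
As $x$ runs through $[0,1-d]$, the values $\theta_1(x)$ and $\theta_2(x)$ cover the interval. Each $\e^{-s\theta}$ is thus expressed through $\psi$ on $[0,1-d]$. Integrating these expressions against $dm(\theta)$ gives $k$.
\end{proof}

So the feedback cannot change the two ends of the measure $\mu$. We now extract conditions for stability that involve only these ends.

Let $\Phi$ be bounded and holomorphic on some right half-plane. We write $[\Phi]$ for the causal operator on $L^2(0,\tau)$ with transfer function $\Phi$. The map $\Phi\mapsto[\Phi]$ is linear and multiplicative, and $[\Phi]=0$ if $\e^{\tau s}\Phi$ is bounded on a right half-plane. We also write $E^\#(s)=\e^{-t_Fs}E(-s)$, which is the transform of the image of $\mu$ under $\theta\mapsto t_F-\theta$.

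\begin{proposition}\label{pr-nec}
Suppose that $E=E_\rho-\hat m$ is stable for some real measure $m$ on $[\tau,t_F-\tau]$. Then $|\rho q|<1$. Moreover, for every nonzero real $\varphi\in L^2(0,\tau)$ and every $r\in[-1,1]$,
\begin{gather}
\|[E_\rho^\#]\varphi\|<\|[E_\rho]\varphi\|,\label{eq-SC}\\
\frac{t_F}2\|\varphi\|^2+\big\langle[\Delta_r'/\Delta_r]\varphi,\varphi\big\rangle\ge0,\qquad\text{where }\Delta_r=E_\rho-rE_\rho^\#.\label{eq-HB}
\end{gather}
\end{proposition}

\begin{proof}
The function $\Theta=E^\#/E$ is bounded and holomorphic on $\Re s\ge0$. It has modulus one on the imaginary axis, because $\mu$ is real. Hence $|\Theta|\le1$ on $\Re s\ge0$. The same argument applies to $E(\cdot-\nu)$ for small $\nu>0$. Letting $s\to+\infty$ and using (\ref{eq-atoms}), we get $|\rho q|\e^{\nu t_F}\le1$. So $|\rho q|<1$.

By the assumption on $m$, we have $[E]=[E_\rho]$ and $[E^\#]=[E_\rho^\#]$, and the same holds for the derivatives. Put $\xi=[E]\varphi\ne0$, and define $\zeta\in L^2(0,\infty)$ by $\hat\zeta=\Theta\hat\xi$. Then $\|\zeta\|=\|\xi\|$, and $[E^\#]\varphi$ is the restriction of $\zeta$ to $(0,\tau)$. Thus (\ref{eq-SC}) holds unless $\zeta$ is supported in $[0,\tau]$. In that case consider, on the imaginary axis, the identity
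\[
\hat\xi(s)/E(s)=\e^{t_Fs}\hat\zeta(s)/E(-s).
\]
Its left side belongs to the Hardy space of the right half-plane. Its right side belongs to that of the left half-plane, since $\tau\le t_F$. Both sides therefore vanish, which contradicts $\xi\ne0$.

Next, $|\Theta|$ attains its maximum on the imaginary axis, so $\Re(\Theta'/\Theta)\le0$ there. This reads
\[
t_F/2+\Re\,(E'/E)(i\omega)\ge0,\qquad\omega\in\R.
\]
Since $E'/E$ is bounded on $\Re s\ge0$, Plancherel's theorem gives (\ref{eq-HB}) for $r=0$. For $|r|<1$, apply the same argument to $E-rE^\#=E(1-r\Theta)$, which is also the stable transform of a real measure on $[0,t_F]$. Finally, $\Delta_r\to1+r\rho q$ uniformly as $\Re s\to\infty$, and $1+r\rho q\ge1-|\rho q|>0$. So $[\Delta_r'/\Delta_r]$ is defined and continuous for $r\in[-1,1]$, and we can let $r\to\pm1$.
\end{proof}

\subsection{Constant coefficients and second main result}
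Let $\epsilon_1=\epsilon_2=1$, let $c_1,c_2$ be constant, and let $|\rho q|<1$. Denote by $\ell_\rho\in(0,\infty]$ the first positive zero of the solution of
\begin{equation}\label{eq-Y}
Y''+c_1c_2Y=0,\qquad Y(0)=1-\rho q,\qquad Y'(0)=-(qc_2+\rho c_1),
\end{equation}
with $\ell_\rho=\infty$ if there is none. This is the critical length for collocated feedback: the same equations posed on $[0,x_0]$, with $v(x_0,t)=\rho u(x_0,t)$, are exponentially stable exactly when $x_0<\ell_\rho$. That fact is contained in the analysis of~\cite{HWZ}, and we recover it in Section~\ref{sec-proof}.

Define
\begin{equation}\label{eq-dplus}
n_d=\lfloor2/d\rfloor-1\ge1,\qquad d_+=\frac{2-d}{n_d}.
\end{equation}
Then $d\le d_+<d(1+1/n_d)\le2d$, and $d_+=d$ when $2/d$ is an integer.

\begin{theorem}\label{th-half}
Consider system (\ref{eq-lin}) with $\epsilon_1=\epsilon_2=1$, constant $c_1,c_2$, and $q\ne0$. Fix $d\in(0,1]$ and $\rho\in\R$.
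\begin{enumerate}
\item[(i)] If a $d$-blind feedback with this $\rho$ stabilizes, then
\[
|\rho q|<1,\qquad d<2\ell_\rho,\qquad c_1c_2d^2\Big(1-\frac{4d}{\pi^2}\Big)\le\pi^2.
\]
\item[(ii)] Such a feedback exists if $|\rho q|<1$, $d<2\ell_\rho$ and $c_1c_2d_+^2<\pi^2$. If, in addition, $2/d$ is not an integer, its gain can be taken in $\mathcal C_c^\infty(0,1-d)$.
\item[(iii)] For $d=1$, the three conditions in (ii) are necessary and sufficient.
\end{enumerate}
In particular, if $c_1c_2d^2\le\pi^2/4$, a stabilizing $d$-blind feedback with this $\rho$ exists if and only if the plant of length $d/2$, with $v(d/2,t)=\rho u(d/2,t)$, is exponentially stable.
\end{theorem}

The last statement covers every $d$ when $c_1c_2\le0$. When $\rho=0$, the smooth gains in (ii) also stabilize the quasilinear system locally, by Theorem~\ref{th-nonlinear}.

\begin{remark}\em
Take $q=1$ and $c_1=c_2=c>0$. Then $\ell_0=\pi/(4c)$, and the uncontrolled plant is exponentially stable exactly when $c<\pi/4$. For every $c$, a static feedback that reads only $[0,1-d]$ can stabilize it if and only if
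\[
cd<\pi/2.
\]
For the same plant, $\sup_{|\rho|<1}\ell_\rho=\pi/(2c)$, so collocated proportional feedback works exactly when $c<\pi/2$. By (iii), the single additional measurement $v(0,t)$ raises this limit to exactly $c<\pi$.
\end{remark}

Theorem~\ref{th-layer} and the proof of (i) identify the sensing sets that serve for all couplings, with arbitrary speeds.

\begin{corollary}\label{cor-sets}
Fix positive $\epsilon_1,\epsilon_2\in\mathcal C^1([0,1])$ and $q\in\R$. Let $\Omega\subset[0,1]$ be a finite union of intervals and points. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $c_1,c_2\in\mathcal C([0,1])$, system (\ref{eq-lin}) is stabilized by some feedback (\ref{eq-fb}) with $k$ concentrated on $\Omega$.
\item[(b)] $\Omega$ contains $(1-\ell,1)$ for some $\ell>0$.
\end{enumerate}
\end{corollary}

\section{Proof of Theorem~\ref{th-half} and Corollary~\ref{cor-sets}}\label{sec-proof}

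\subsection{Preliminary definitions}
For unit speeds, $t_F=2$ and $\tau_1=\tau_2=d$. By Proposition~\ref{pr-nec}, we may assume $|\rho q|<1$. Set
\[
\kappa^2=s^2-c_1c_2,\qquad p_\pm=1\pm\rho q>0,\qquad p_0=qc_2+\rho c_1.
\]
For real $x$, define the entire function of $s$
\begin{equation}\label{eq-F}
F_x(s)=p_-\cosh\kappa x+(p_+s-p_0)\frac{\sinh\kappa x}{\kappa}.
\end{equation}
Solving (\ref{eq-ode}) gives $E_\rho=\e^{-s}F_1$. Likewise, the plant of length $x_0$ with collocated gain $\rho$ has characteristic function $\e^{-x_0s}F_{x_0}$. We have $F_x(0)=Y(x)$ and
\begin{equation}\label{eq-add}
2\cosh(\kappa\xi)\,F_x=F_{x+\xi}+F_{x-\xi}.
\end{equation}
For large $|s|$ we choose the branch $\kappa=s+O(1/|s|)$. Then
\begin{equation}\label{eq-asy}
F_x(s)=\e^{sx}-\rho q\,\e^{-sx}+O\big(\e^{|x\Re s|}/|s|\big),
\end{equation}
uniformly for bounded $x$, $c_1$ and $c_2$. By the Paley--Wiener theorem, the remainder is the transform of a real $L^2$ function supported in $[-|x|,|x|]$.

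\begin{lemma}\label{lem-real}
If $x_0\ge\ell_\rho$, then $F_{x_0}$ has a real zero $s_0\ge0$.
\end{lemma}

\begin{proof}
Consider the set of $s\ge0$ for which $x\mapsto F_x(s)$ vanishes somewhere on $[0,x_0]$. It is closed and contains $0$. It is bounded, because $F_x(s)>0$ when $x\ge0$, $\kappa^2>0$ and $p_+s>p_0$. Let $s_0$ be its maximum. Since $F_0=p_->0$, the function $x\mapsto F_x(s)$ is positive on $[0,x_0]$ for $s>s_0$. Hence $x\mapsto F_x(s_0)$ is nonnegative there and has a zero. Its zeros are simple, as it is a nontrivial solution of a second-order linear ODE. The zero must therefore be $x_0$.
\end{proof}

\subsection{Necessity of the conditions}\label{sec-nec}
In this subsection we only assume that $E=\e^{-s}F_1-\hat m$ is stable for some real measure $m$ on $[d,2-d]$. We do not use $q\ne0$.

\emph{The condition $d<2\ell_\rho$.} Put $x_0=d/2$ and
\begin{gather*}
W(s)=\e^{-x_0s}F_{x_0}(s),\qquad W^\flat(s)=\e^{-x_0s}F_{x_0}(-s),\\
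Z(s)=2\e^{-(1-x_0)s}\cosh\big(\kappa(1-x_0)\big).
\end{gather*}
By (\ref{eq-add}),
\[
WZ=E_\rho+\e^{-s}F_{d-1}(s),\qquad W^\flat Z=E_\rho^\#+\e^{-s}F_{d-1}(-s).
\]
The last term in each identity is $O(\e^{-d\Re s})$, by (\ref{eq-asy}). So $[E_\rho]=[W][Z]$ and $[E_\rho^\#]=[W^\flat][Z]$. The operator $[Z]$ is invertible, since $Z\to1$ as $\Re s\to\infty$. Thus (\ref{eq-SC}) becomes
\begin{equation}\label{eq-Q}
\mathcal Q(\varphi):=\|[W]\varphi\|^2-\|[W^\flat]\varphi\|^2>0\qquad\text{for all real }\varphi\in L^2(0,d)\setminus\{0\}.
\end{equation}
This condition involves only the plant of length $d/2$.

We evaluate $\mathcal Q$ on $\varphi_s(t)=\e^{st}$. Let first $s<0$, and apply the filters $W$ and $W^\flat$ to $\varphi_s$ on $(0,\infty)$. The two outputs have the same $L^2(0,\infty)$ norm, because $|W|=|W^\flat|$ on the imaginary axis. Both filters are transforms of measures on $[0,d]$, so for $t>d$ the outputs are $W(s)\e^{st}$ and $W^\flat(s)\e^{st}$. It follows that
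\[
\mathcal Q(\varphi_s)=\big(W^\flat(s)^2-W(s)^2\big)\int_d^\infty\e^{2st}\,dt=\e^{sd}\,\frac{F_{x_0}(s)^2-F_{x_0}(-s)^2}{2s}.
\]
By analyticity, the first and last expressions agree for all real $s$. Their value at $s=0$ is $2F_{x_0}(0)F_{x_0}'(0)$. A zero $s_0\ge0$ of $F_{x_0}$ would therefore give $\mathcal Q(\varphi_{s_0})\le0$, contrary to (\ref{eq-Q}). By Lemma~\ref{lem-real}, $d/2<\ell_\rho$.

\emph{The bound on $c_1c_2$.} We may assume that $c_1c_2=c^2$ with $c>0$. We use (\ref{eq-HB}) with $r=1$. From (\ref{eq-F}),
\begin{equation}\label{eq-D1}
\Delta_1=2p_+s\,\e^{-s}\,\frac{\sinh\kappa}\kappa,\qquad1+\frac{\Delta_1'}{\Delta_1}=\frac s\kappa\coth\kappa-\frac{c^2}{s\kappa^2}.
\end{equation}
Since $\coth\kappa=1+O(\e^{-2\Re s})$ for large $\Re s$, we obtain
\begin{equation}\label{eq-pos}
\langle[\Phi]\varphi,\varphi\rangle\ge0,\qquad\text{where }\Phi=\frac s\kappa-\frac{c^2}{s\kappa^2}.
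\end{equation}
Let
\[
\Gamma(\kappa)=\int_{-d/2}^{d/2}\cos(\pi x/d)\,\e^{-\kappa x}\,dx.
\]
This function is even and entire, and it is $O(\e^{d|\Re\kappa|/2}/|\kappa|^2)$ at infinity. By the Paley--Wiener theorem, there is a real $\varphi\in L^2(0,d)$ with $\hat\varphi(s)=\e^{-sd/2}s\,\Gamma(\kappa)$. Use Parseval's formula on a line $\Re s=\sigma>c$, and substitute $s\,ds=\kappa\,d\kappa$. This gives
\[
\langle[\Phi]\varphi,\varphi\rangle=\frac1{2\pi i}\int\Phi(s)\hat\varphi(s)\hat\varphi(-s)\,ds
=\frac1{2\pi i}\int\Big(-\kappa^2-c^2+\frac{c^2}\kappa\Big)\Gamma(\kappa)^2\,d\kappa.
\]
The last path runs upward in $\Re\kappa>0$, with bounded real part. Move it to the imaginary axis, indented to the right of the origin. The odd term $c^2\Gamma^2/\kappa$ contributes half of its residue, that is, $c^2\Gamma(0)^2/2$ with $\Gamma(0)=2d/\pi$. Plancherel's theorem evaluates the other terms, and we get
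\[
\langle[\Phi]\varphi,\varphi\rangle=\frac{\pi^2}{2d}-\frac{c^2d}2+\frac{2c^2d^2}{\pi^2}.
\]
With (\ref{eq-pos}), this completes the proof of (i).

\emph{The case $d=1$.} Now $m$ is a multiple of $\delta_1$, so $\hat m^\#=\hat m$ and $\Delta_1=E(1-\Theta)$. We know that $|\Theta|\le1$ and that $\Theta\to-\rho q$ as $\Re s\to\infty$. Hence $1-\Theta$ has positive real part in $\Re s>0$. It has no zero there, and its zeros on the imaginary axis are simple. If $c_1c_2\ge\pi^2$, then (\ref{eq-D1}) shows that $s=(c_1c_2-\pi^2)^{1/2}$ is either a positive zero of $\Delta_1$ or a multiple zero at the origin. So $c_1c_2<\pi^2$. Since $d_+=1$, this proves the necessity in (iii).

\subsection{Construction of the gain}
Assume the conditions of (ii), and write $n=n_d$. By (\ref{eq-add}) and (\ref{eq-dplus}),
\begin{equation}\label{eq-prod}
\sum_{j=0}^n\binom njF_{1-jd_+}=\big(2\cosh(\kappa d_+/2)\big)^nF_{d/2}.
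\end{equation}
Every index on the left, except the first, lies in $[d-1,1-d]$. After multiplication by $\e^{-s}$, this is therefore the characteristic function of a $d$-blind feedback. It has zeros on the imaginary axis, which we now move to the left.

Let $\chi$ be a nonnegative measure on $[d,d_+]$ with mass $r<1$. Set
\[
\varpi=(\delta_0+\chi)^{*n},\qquad F=\int F_{1-\theta}\,d\varpi(\theta).
\]
The measure $\varpi-\delta_0$ is supported in $[d,2-d]$. By (\ref{eq-asy}) and the Paley--Wiener theorem, $\e^{-s}F=E_\rho-\hat m$ for a real measure $m$ on $[d,2-d]$. Moreover, $m\in L^1$ if $\chi\in L^1$. By Lemma~\ref{lem-blind}, $\e^{-s}F$ is the characteristic function of a $d$-blind feedback. We show that it is stable when $\chi$ is weakly close to $\delta_{d_+}$.

Put $\Pi(\kappa)=\e^\kappa(1+\hat\chi(\kappa))^n$, which has no zero in $\Re\kappa\ge0$. Then
\begin{equation}\label{eq-CS}
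F=p_-\mathsf C+(p_+s-p_0)\mathsf S,\qquad\mathsf C=\frac{\Pi(\kappa)+\Pi(-\kappa)}2,\quad\mathsf S=\frac{\Pi(\kappa)-\Pi(-\kappa)}{2\kappa}.
\end{equation}
For $\nu\in[0,1]$, let $F^\nu$ be the function obtained by replacing $(c_1,c_2)$ with $(\nu c_1,\nu c_2)$, keeping the same $\chi$. We follow its zeros as $\nu$ increases.

\emph{The value $\nu=0$.} Here $F^0(s)=\Pi(s)-\rho q\,\Pi(-s)$. The quotient $\Pi(-s)/\Pi(s)$ is bounded and holomorphic on $\Re s\ge0$, and has modulus one on the imaginary axis. Its modulus is thus at most one, and
\[
|\e^{-s}F^0(s)|\ge(1-|\rho q|)(1-r)^n,\qquad\Re s\ge0.
\]

\emph{Large $s$.} By (\ref{eq-asy}), $\e^{-s}(F^\nu-F^0)=O(1/|s|)$ on $\Re s\ge0$, uniformly in $\nu$. So $\e^{-s}F^\nu$ is bounded away from zero on this half-plane outside a fixed disc.

\emph{The points $s=i\omega\ne0$.} Here $\kappa^2$ is real, so $\mathsf C$ and $\mathsf S$ are real. If $F^\nu(i\omega)=0$, the imaginary part of (\ref{eq-CS}) gives $\mathsf S=0$, and then $\mathsf C=0$. Hence $\Pi(\kappa)=\Pi(-\kappa)=0$. This is impossible, since one of $\pm\kappa$ has nonnegative real part.

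\emph{The point $s=0$.} We have $F^\nu(0)=\int Y(\nu(1-\theta))\,d\varpi(\theta)$. As $\chi\to\delta_{d_+}$ weakly, this converges uniformly in $\nu$. By (\ref{eq-prod}), the limit is
\[
\big(2\cosh(\kappa d_+/2)\big)^n\,Y(\nu d/2),\qquad\kappa^2=-\nu^2c_1c_2.
\]
Both factors are positive for $\nu\in[0,1]$, because $c_1c_2d_+^2<\pi^2$ and $d/2<\ell_\rho$. We fix $\chi$ so close to $\delta_{d_+}$ that $F^\nu(0)>0$ for all $\nu$. For example, $\chi=r\delta_{d_+}$ with $r$ close to $1$ will do.

By the argument principle, the number of zeros of $F^\nu$ in $\Re s\ge0$ does not depend on $\nu$. It is zero for $\nu=0$, so $\e^{-s}F$ is stable. For $d=1$ the resulting law is simply
\[
U(t)=\rho\,u(1,t)-r(1-\rho q)\,v(0,t).
\]
If $2/d$ is not an integer, then $d<d_+$ and we can take $\chi\in L^1$. The gain is then in $L^1(0,1-d)$, and stability persists under approximation by $\mathcal C_c^\infty(0,1-d)$. This proves (ii) and (iii).

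The same four steps, with $\Pi(\kappa)=\e^{\kappa x_0}$, show that $\e^{-x_0s}F_{x_0}$ is stable when $x_0<\ell_\rho$. It is not stable when $x_0\ge\ell_\rho$, by Lemma~\ref{lem-real}. Nor is it stable when $|\rho q|\ge1$, by the first paragraph of the proof of Proposition~\ref{pr-nec}. Since $d_+<2d$, the inequality $c_1c_2d^2\le\pi^2/4$ implies $c_1c_2d_+^2<\pi^2$. The last statement of Theorem~\ref{th-half} follows.

\subsection{Proof of Corollary~\ref{cor-sets}}
Theorem~\ref{th-layer} shows that (b) implies (a). If (b) fails, there is $d\in(0,1]$ such that every admissible feedback is $d$-blind. Put
\[
\xi(x)=\frac{\phi_1(x)+\phi_2(x)}{t_F},\qquad c_i(x)=c\,\epsilon_i(x)\xi'(x),\qquad\tilde s=\frac{t_Fs}2,\qquad\tilde d=\frac{2\tau}{t_F}\in(0,1],
\]
where $c$ is a constant. By (\ref{eq-ode}), the function $\tilde\psi=\e^{s(\phi_1-\phi_2)/2}\psi$ satisfies
\[
\frac{d\tilde\psi}{d\xi}=\begin{pmatrix}-\tilde s&c\\-c&\tilde s\end{pmatrix}\tilde\psi.
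\]
Hence $E_\rho(s)=\e^{-\tilde s}F_1(\tilde s)$, where $F_1$ is formed with both couplings equal to $c$. In the variable $\tilde s$, the measure $m$ of Lemma~\ref{lem-blind} is supported in $[\tilde d,2-\tilde d]$. By Section~\ref{sec-nec}, stability requires $c^2\tilde d^{\,2}(1-4/\pi^2)\le\pi^2$, whatever $\rho$ and $k$ are. This fails for large $c$, so (a) fails.

\section{Concluding remarks}\label{sec-concl}
For static linear feedback, the position of the sensors matters more than their extent. Any layer at the actuator gives every decay rate for every plant, while the complement of such a layer fails for some plants.

Three limitations remain. First, for $d<1$ and $d<2\ell_\rho$, Theorem~\ref{th-half} does not decide the range
\[
\frac{\pi^2}{d_+^2}\le c_1c_2\le\frac{\pi^2}{d^2(1-4d/\pi^2)},
\]
whose endpoints have ratio $1+O(d)$. Second, for variable coefficients or unequal speeds, Proposition~\ref{pr-nec} gives only necessary conditions for a given blind zone. Third, we claim no robustness that is uniform in the width of the layer. The gains (\ref{eq-ph}) stay bounded in $L^1$ as $h\to0$, but they have $E(0)=O(h^n)$, so they must be implemented with increasing accuracy. It would be of interest to find the best margin available from a layer of given width.

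\appendix
\section{Proof of Theorem~\ref{th-nonlinear}}\label{app}
We follow the familiar scheme that combines Duhamel's formula in a low norm with a damping estimate in a high norm; see, for instance,~\cite{FR}.

We use the standard local theory for noncharacteristic problems in one space dimension (see~\cite[Appendix~B]{BC16} and~\cite{IL}). For small initial data in $H^2$ and a small prescribed input in $H^2$, satisfying the compatibility conditions of orders $0$ and $1$, problem (\ref{eq-nl})--(\ref{eq-nlbc}) has a unique local solution in $\bigcap_{j\le2}\mathcal C^j_tH^{2-j}_x$. Its second derivatives have $L^2$ boundary traces, and it continues while the $H^2$ norms stay small.

This theory covers the closed loop. Indeed, $k$ vanishes near $x=1$. By finite speed of propagation, on a time interval of fixed small length the $\mathcal C^2$ function $\int k^Tw\,dx$ does not depend on the input applied during that interval. One computes it using any compatible input, and then solves again with the input (\ref{eq-nlfb}). It remains to prove an a priori estimate.

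Let $X(t)=\|w(\cdot,t)\|_{H^2}$, and suppose that $X\le\eta$ on $[0,t^*]$, with $\eta$ small. Denote by $\bar X$, $\bar X_1$ and $\bar X_0$ the suprema over $[0,t^*]$ of $\e^{\lambda t}X$, $\e^{\lambda t}\|w\|_{\mathcal C^1}$ and $\e^{\lambda t}\|w\|_{L^2}$. Implied constants below do not depend on $\eta$, $t^*$ or the solution. By (\ref{eq-ab}), the open-loop term $U_0=a\e^{-2\lambda t}+b\e^{-3\lambda t}$ and its first two derivatives are $O(\varrho)$, where $\varrho(t)=\e^{-2\lambda t}X(0)$.

\subsection{Estimate of the $L^2$ norm}
For $j=0,1$, let $\chi_j$ be a smooth cutoff that equals $1$ at $x=j$, is supported near that point, and vanishes on the support of $k$. The function
\[
\tilde w=w-\begin{bmatrix}\chi_0(x)\big(G_0(v(0,t))-qv(0,t)\big)\\\chi_1(x)\,U_0(t)\end{bmatrix}
\]
satisfies the boundary conditions of the linear closed loop. Since $\|w\|_{\mathcal C^1}+\|w_t\|_\infty\lesssim X$, it satisfies the linear equation with a source whose $L^2$ norm is $O(\eta X+\varrho)$. The linear decay rate exceeds $\lambda$, so Duhamel's formula gives
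\begin{equation}\label{eq-low}
\bar X_0\lesssim X(0)+\eta\bar X.
\end{equation}

\subsection{Estimate of the second derivatives}
Write $\Sigma_w=\Sigma+\Sigma_{NL}(w,x)$, and define
\[
\vartheta=w_{tt}+Jw_t,\qquad J=-\frac1{\epsilon_1+\epsilon_2}\begin{pmatrix}0&\epsilon_2c_1\\\epsilon_1c_2&0\end{pmatrix}.
\]
The matrix $J$ is chosen so that $C+J-\Sigma J\Sigma^{-1}=0$. Differentiating (\ref{eq-nl}), we find
\[
w_{ttt}=\Sigma_ww_{ttx}+Cw_{tt}+O(\eta X),\qquad w_{tx}=\Sigma^{-1}w_{tt}+O(\|w\|_{\mathcal C^1}+\eta X),
\]
with remainders measured in $L^2$. The coupling therefore cancels at top order:
\begin{equation}\label{eq-vt}
\vartheta_t=\Sigma_w\vartheta_x+O(\|w\|_{\mathcal C^1}+\eta X).
\end{equation}
One integration by parts gives $\int k^Tw_{tt}\,dx=O(\|w\|_{\mathcal C^1})$. The boundary conditions for $\vartheta$ are thus
\[
\vartheta_1(0,t)=G_0'(v(0,t))\,\vartheta_2(0,t)+O(\|w\|_{\mathcal C^1}),\qquad\vartheta_2(1,t)=O(\|w\|_{\mathcal C^1}+\varrho).
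\]

For small $w$ we have $\Sigma_w=\mathsf P^{-1}\mathrm{diag}(-\tilde\epsilon_1,\tilde\epsilon_2)\mathsf P$. Here $\mathsf P$ and $\tilde\epsilon_i$ are $\mathcal C^2$ functions of $(w,x)$, equal to $I$ and $\epsilon_i$ at $w=0$. Then $\zeta=\mathsf P\vartheta$ satisfies a diagonal system with a remainder as in (\ref{eq-vt}), and
\begin{align*}
|\zeta_1(0,t)|&\le(|q|+1)\,|\zeta_2(0,t)|+O(\|w\|_{\mathcal C^1}),\\
|\zeta_2(1,t)|&\lesssim\eta\,|\zeta_1(1,t)|+\|w\|_{\mathcal C^1}+\varrho.
\end{align*}
Let
\[
V=\int_0^1\big(\e^{-\sigma x}\zeta_1^2+B\e^{\sigma x}\zeta_2^2\big)\,dx.
\]
The energy identity for $V$ is justified by mollification, since the speeds are Lipschitz. Choose $\sigma$ so large that the interior transport terms are at most $-5\lambda V$. Choose $B$ so large that the outgoing term at $x=0$ absorbs the incoming one. For small $\eta$, the same absorption takes place at $x=1$. Young's inequality then gives
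\[
\dot V+4\lambda V\lesssim\|w\|_{\mathcal C^1}^2+\eta^2X^2+\varrho^2.
\]
Solving the differentiated equation for $w_{tx}$ and $w_{xx}$ shows that $X\lesssim V^{1/2}+\|w\|_{\mathcal C^1}$. Also $V(0)\lesssim X(0)^2$. Hence
\begin{equation}\label{eq-high}
\bar X\lesssim X(0)+\eta\bar X+\bar X_1.
\end{equation}

\subsection{Conclusion}
The Gagliardo--Nirenberg inequality gives $\bar X_1\lesssim\bar X^{3/4}\bar X_0^{1/4}$. Insert this into (\ref{eq-high}), apply Young's inequality, and use (\ref{eq-low}). The result is $\bar X\lesssim X(0)+\eta\bar X$. For a fixed small $\eta$ we obtain $\bar X\le cX(0)$, with $c\ge1$ independent of $t^*$. If $X(0)\le\delta=\eta/(2c)$, then $X$ never reaches $\eta$. The solution is therefore global and satisfies the stated estimate.

\end{document}
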